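# Independent innovations for non-invertible moving averages: a smoothness threshold in Wiener's problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A non-invertible Gaussian moving average can be rewritten as an invertible one, driven by another iid sequence. For non-Gaussian noise no linear rewriting of this kind exists. We ask whether a nonlinear one does, that is, whether some iid sequence carries, at every time, exactly the same information as the observed past. This is Wiener's problem for ARMA processes.

For iid noise with finite variance and no autoregressive roots on the unit circle, the answer is yes if the noise has a bounded density whose Hellinger modulus of continuity is $O(|\log y|^{-a})$ for some $a>1$. This covers every density of bounded variation and every position of the moving average roots. The exponent 1 is sharp. For each moving average polynomial with a zero inside the unit disc, we construct a positive continuous noise density, with modulus $O(|\log y|^{-a})$ for all $a<1$, for which no independent sequence generates the filtration of the process. Its ratio to the Laplace or normal density can be made uniformly close to 1. Thus Wiener's problem can have a negative answer for a first order moving average. The existence result rests on a necessary and sufficient coupling criterion, which we prove for all stationary processes with continuous predictive distributions.

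## 1. Introduction

Consider the first order moving average

$$X_t=Z_t-\theta_0Z_{t-1}, \tag{1.1}$$

where $\{Z_t\}$ is iid with mean zero and variance $\sigma^2$. If $|\theta_0|\le1$, then $Z_t$ can be recovered from $X_t,X_{t-1},\dots$. If $|\theta_0|>1$ and the noise is Gaussian, it cannot, but little is lost. The same process is an invertible moving average with parameters $(1/\theta_0,\theta_0^2\sigma^2)$, driven by a different iid sequence.

For non-Gaussian noise, the errors in this second representation are uncorrelated but dependent (Breidt and Davis [2], Rosenblatt [18]). This is the starting point of Breidt, Davis, Hsu and Rosenblatt [3], who studied what becomes of the pile-up effect at $\theta_0=1$ once $\theta_0$ and $1/\theta_0$ can be told apart. It also underlies the identification of non-fundamental shocks in econometrics (Gouriéroux, Monfort and Renne [9]).

These facts exclude only a *linear* invertible representation. They leave open whether non-invertibility belongs to the process or merely to the way it has been written. Is there an iid sequence $\{U_t\}$ such that

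$$X_t=G(U_t,U_{t-1},\dots),\qquad U_t=\tilde G(X_t,X_{t-1},\dots) \tag{1.2}$$

for measurable functions $G$ and $\tilde G$?

Wiener [20] proposed (1.2) as a nonlinear counterpart of the Wold decomposition for processes with trivial remote past. His $U_t$ was the conditional distribution function of $X_t$ given the past, evaluated at $X_t$. These variables are iid when the conditional distributions are continuous, but they need not determine the process. Rosenblatt [17] and Hanson [11] studied the problem for Markov chains, chiefly the first half of (1.2).

Vershik [19] discovered filtrations with trivial remote past for which every choice of independent variables fails. Further examples include the changes of measure of Dubins, Feldman, Smorodinsky and Tsirelson [7] and random walk in random scenery (Heicklen and Hoffman [12]; see also Rosenblatt [16]). In the positive direction, Hoffman and Rudolph [13] characterized (1.2) when the predictive distributions are uniform on a fixed finite number of points. Bressaud, Maass, Martínez and San Martín [4] gave sufficient conditions for a finite-valued process to have a standard filtration in Vershik's sense. Work on non-Gaussian moving averages themselves has concentrated on the best predictor and its error (Kanter [14], Shepp, Slepian and Wyner [15], Rosenblatt [18]).

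We show that for ARMA processes the answer depends on the smoothness of the noise density. Under a Dini-type condition, (1.2) holds however non-invertible or non-causal the model is. Slightly below that condition, it can fail for every moving average polynomial with a zero inside the unit disc. In particular it can fail for the one-dependent process (1.1), for any $|\theta_0|>1$, with a positive continuous noise density. We know of no earlier counterexample of this kind.

Section 2 states the results. Section 3 proves the coupling criterion and the existence theorem. Section 4 constructs the counterexamples and ends with some remarks.

## 2. Main results

Let $\{X_t\}$ be the stationary solution of

$$\phi(B)X_t=\theta(B)Z_t. \tag{2.1}$$

Here $B$ is the backshift operator, $\phi$ and $\theta$ are real polynomials with $\phi(0)=\theta(0)=1$, and $\phi$ has no zeros on the unit circle. The noise is iid with mean zero, finite variance and density $f$.

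Write $X_{\le t}=(X_s,\ s\le t)$ and $\mathcal F_t=\sigma(X_{\le t})$, with $\sigma$-fields taken modulo null sets. A stationary process has *generating innovations* if (1.2) holds with $\{U_t\}$ iid uniform on $[0,1]$. In that case $\sigma(U_{\le t})=\mathcal F_t$ for all $t$.

For a stationary process $Y$, let $k_Y(\cdot\mid Y_{<t})$ be the conditional law of $Y_t$ given its past. We say that $Y$ is *immersed* in a filtration $\{\mathcal G_t\}$ if it is adapted and

$$P(Y_t\in\cdot\mid\mathcal G_{t-1})=k_Y(\cdot\mid Y_{<t})\quad\text{for all }t.$$

Equivalently, $Y$ is adapted, and the whole of $Y$ is conditionally independent of $\mathcal G_t$ given $Y_{\le t}$. The property therefore depends on $Y$ only through its filtration. Two processes immersed in a common filtration form an *adapted coupling*.

We measure the smoothness of $f$ by

$$H(y)^2=\int\left(\sqrt{f(x+y)}-\sqrt{f(x)}\right)^2dx,\qquad \delta(\varepsilon)=h(Z_0+\varepsilon N)-h(Z_0),$$

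where $h$ is differential entropy and $N$ is an independent standard normal variable. Put $L=L(y)=\log(1/|y|)$.

**Theorem 2.1.** *For the model (2.1), assume that $h(Z_0)>-\infty$ and*

$$\int_0^1\sqrt{\delta(\varepsilon)}\,\frac{d\varepsilon}{\varepsilon}<\infty. \tag{2.2}$$

*Then $\{X_t\}$ has generating innovations. The assumptions hold if $f$ is bounded and*

$$H(y)=O\left(\frac1{L(\log L)^2}\right),\qquad y\to0, \tag{2.3}$$

*and in particular if $f$ has bounded variation.*

**Theorem 2.2.** *For the model (2.1), assume that $\phi$ has no zero in the closed unit disc and that $\theta$ has a zero in the open unit disc. Let $f_0$ be a density of bounded variation with mean zero and finite variance, and let $0<\eta\le1/2$. There is a density $f$ with mean zero such that $|f-f_0|\le\eta f_0$, the difference $f-f_0$ is continuous,*

$$H(y)=O\left(\frac{(\log L)^5}{L}\right),\qquad y\to0, \tag{2.4}$$

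*and the process $\{X_t\}$ with noise density $f$ is not immersed in the filtration of any independent sequence $\{U_t,\ t\in\mathbb Z\}$. In particular, no independent sequence satisfies $\sigma(U_{\le t})=\mathcal F_t$ for all $t$.*

**Remark.** In Theorem 2.2 the $U_t$ need not be real-valued or identically distributed, and they may be defined on a larger probability space. So in *every* representation $X_t=G_t(U_t,U_{t-1},\dots)$ with independent inputs, the past inputs at some time carry information about future observations that the past observations lack.

Theorem 2.1 is deduced from the following criterion, in which $d(x,y)=\min(|x-y|,1)$.

**Theorem 2.3.** *Let $X$ be a real stationary process such that $k_X(\cdot\mid X_{<0})$ almost surely has no atoms. The following are equivalent.*

(i) *$X$ has generating innovations.*

(ii) *On some probability space, $X_t=G(U_{\le t})$ for an iid sequence $U$ in whose filtration $X$ is immersed.*

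(iii) *For every $\eta>0$ there is an adapted coupling $(X,X')$ of two copies of the process, with $X_{\le0}$ and $X'_{\le0}$ independent, such that $\limsup_{t\to\infty}E\,d(X_t,X'_t)<\eta$.*

Condition (iii) is a stationary form of the cosiness condition studied by Émery and Schachermayer [8], following Tsirelson. Theorem 2.3 is a counterpart of the Hoffman–Rudolph theorem [13] for continuous distributions.

One reduction serves for both Theorems 2.1 and 2.2. Factor $\theta=\theta_{\rm in}\theta_{\rm out}$ and $\phi=\phi_{\rm in}\phi_{\rm out}$, where the first factors collect the zeros in the open unit disc and all factors equal 1 at the origin. Let $Y$ solve $\phi_{\rm in}(B)Y_t=\theta_{\rm in}(B)Z_t$. Its spectral density is bounded above and away from zero, and $X$ is obtained from $Y$ by the bounded outer filter $\theta_{\rm out}/\phi_{\rm out}$. Hence $X_{\le t}$ and $Y_{\le t}$ have the same closed linear span, even when $\theta$ has unit roots (see Brockwell and Davis [5], Section 4.4). Each process is thus a time-invariant function of the present and past of the other, and we may assume that

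$$\text{all zeros of }\phi\text{ and }\theta\text{ lie in the open unit disc.} \tag{2.5}$$

Standard properties of entropy, relative entropy $D$ and mutual information $I$ are used without comment; see Gray [10].

## 3. Existence of generating innovations

### 3.1. The coupling criterion

The proof of Theorem 2.3 is a Baire category argument on a space of couplings, a method introduced by Burton and Rothstein [6] for Ornstein's isomorphism theorem. Related approximations of adapted couplings over a finite horizon appear in Beiglböck, Pammer and Schrott [1].

Fix the laws of two stationary processes $S$ and $Y$ with values in Euclidean spaces. The laws of their couplings form a weakly compact metrizable set. Since the marginals are fixed, Lusin's theorem shows that $E\,\Phi(\alpha(S),\beta(Y))$ is continuous on this set whenever $\alpha,\beta$ are real Borel functions and $\Phi$ is bounded and continuous. Immersion of $S$ in the joint filtration is expressed by the identities

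$$E\left[\left\{g(S_t)-\int g\,dk_S(\cdot\mid S_{<t})\right\}\alpha(S_{<t})\,\beta(Y_{<t})\right]=0$$

for bounded Borel $g,\alpha,\beta$, and likewise for $Y$. Hence the adapted couplings form a compact convex set, which the shift maps to itself.

**Lemma 3.1.** *Let $\kappa$ be the law of an adapted coupling $(S,Y)$, and let $b\in\mathbb Z$. On a filtered probability space, suppose that $(S_{\le b},Y_{\le b})$ is $\mathcal G_b$-measurable and is distributed as under $\kappa$. For $t>b$, suppose that $Y_t$ is $\mathcal G_t$-measurable with conditional law $k_Y(\cdot\mid Y_{<t})$ given $\mathcal G_{t-1}$. Draw $S_t$ from $\kappa(S_t\in\cdot\mid S_{<t},Y_{\le t})$, using a $\mathcal G_t$-measurable uniform variable independent of $\mathcal G_{t-1}\vee\sigma(Y_t)$.*

*Then $(S,Y)$ has law $\kappa$, and for $t>b$ the conditional law of $S_t$ given $\mathcal G_{t-1}$ is $k_S(\cdot\mid S_{<t})$.*

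*Proof.* Under $\kappa$, the law of $Y_t$ given $(S_{<t},Y_{<t})$ is $k_Y(\cdot\mid Y_{<t})$. By induction on $t$, the conditional law of $(S_t,Y_t)$ given $\mathcal G_{t-1}$ is therefore $\kappa(\cdot\mid S_{<t},Y_{<t})$. Its first marginal is $k_S(\cdot\mid S_{<t})$. □

We call this construction *drawing $S$ from $Y$ along $\kappa$*.

*Proof of Theorem 2.3.* Clearly (i) implies (ii). Given (ii), let $U'$ agree with $U$ at positive times and be an independent copy at the other times. Put $X'_t=G(U'_{\le t})$. Both $X$ and $X'$ are immersed in the filtration of $(U,U')$. Approximating $G$ in probability by functions of finitely many coordinates gives $E\,d(X_t,X_t')\to0$, so (iii) holds.

Now assume (iii). Let $\mathcal J$ be the nonempty compact set of stationary adapted couplings of $X$ with an iid uniform sequence $U$. The sets

$$\mathcal A_\epsilon=\left\{\lambda\in\mathcal J:\inf_G E_\lambda\, d(X_0,G(U_{\le0}))<\epsilon\right\},\qquad
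\mathcal B_\epsilon=\left\{\lambda\in\mathcal J:\inf_{\tilde G}E_\lambda\, d(U_0,\tilde G(X_{\le0}))<\epsilon\right\}$$

are open. If they are dense, Baire's theorem gives a coupling that belongs to all of them, and this proves (i). Fix $\lambda\in\mathcal J$. We repeatedly use that changing a stationary process by a small amount in $E\,d$ at each time changes its law little in the weak topology.

*Step 1: coding with extra randomness.* Let $(S,Y)$ stand for either $(X,U)$ or $(U,X)$. Take a copy of $Y$ and an independent iid uniform sequence $R$. Split $R_t$ into three independent uniform variables $R^1_t,R_t^2,R_t^3$, and let $\mathcal H_t=\sigma(Y_{\le t},R_{\le t})$.

For each $b$, use $R_b^1$ to draw $S^b_{\le b}$ from $\lambda(S_{\le b}\in\cdot\mid Y_{\le b})$. For $t>b$, use $R_t^2$ to draw $S^b_t$ from $Y$ along $\lambda$. The sampling rules are taken to commute with the shift. By Lemma 3.1, each pair $(S^b,Y)$ has law $\lambda$.

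Fix $p\in(0,1)$ and call $b$ a *marker* if $R_b^3<p$. Let $b(t)$ be the last marker strictly before $t$, and set

$$\tilde S_t=S_t^{b(t)}=\Psi(Y_{\le t},R_{\le t}).$$

The function $\Psi$ does not depend on $t$. The markers are independent of $Y$ and of all the $S^b$, and a fixed window contains no marker with probability tending to one as $p\to0$. Thus the law of $(\tilde S,Y)$ tends to $\lambda$ as $p\to0$.

*Step 2: $\mathcal B_\epsilon$ is dense.* Take $(S,Y)=(U,X)$. By Lemma 3.1, $\tilde S_t$ is uniform and independent of $\mathcal H_{t-1}$. Given $\eta>0$, choose a continuous $[0,1]$-valued function $\Psi'$ of finitely many coordinates of $(X_{\le0},R_{\le 0})$ with $E|\Psi-\Psi'|<\eta$.

We replace $R$ by randomness extracted from $X$. Let $V_t=k_X((-\infty,X_t]\mid X_{<t})$. This variable is uniform and independent of $\mathcal F_{t-1}$, and $X_t=Q(V_t\mid X_{<t})$, where $Q$ is the conditional quantile function. Let $R^{(n)}_t$ be the fractional part $\{nV_t\}$.

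For bounded Borel $\alpha$ and finitely many integers $c_t$, not all zero, the Riemann–Lebesgue lemma gives $E[\alpha(X)\exp(2\pi i n\sum c_tV_t)]\to0$. Consequently

$$E\,\Phi(X,R^{(n)})\to E\,\Phi(X,R) \tag{3.1}$$

for every bounded $\Phi$ that is Borel in $X$ and is a continuous function of finitely many coordinates of $R$.

Put $W^{(n)}_t=\Psi'(X_{\le t},R^{(n)}_{\le t})$. The law of $W_0^{(n)}$ given $\mathcal F_{-1}$ is $\mu_n(X_{<0},R^{(n)}_{<0})$, where $\mu_n(\mathbf x,\mathbf r)$ is the law of

$$\Psi'\big((\mathbf x,Q(V\mid \mathbf x)),(\mathbf r,\{nV\})\big),\qquad V\text{ uniform}.$$

Define $\mu(\mathbf x,\mathbf r)$ in the same way, with an independent uniform variable in place of $\{nV\}$. For fixed $\mathbf x$, we have $\mu_n(\mathbf x,\mathbf r)\to\mu(\mathbf x,\mathbf r)$ in the Wasserstein distance $\mathcal W_1$. The convergence is uniform in $\mathbf r$, because these are equicontinuous functions on a finite-dimensional cube. With (3.1), this gives

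$$\lim_n E\,\mathcal W_1\big(\mu_n(X_{<0},R_{<0}^{(n)}),{\rm Unif}\big)=E\,\mathcal W_1\big(\mu(X_{<0},R_{<0}),{\rm Unif}\big)\le E|\Psi-\Psi'|<\eta. \tag{3.2}$$

Let $U_t$ be the conditional distribution function, given $\mathcal F_{t-1}$, of the pair $(W_t^{(n)},V_t)$ in lexicographic order, evaluated at that pair. The pair has no conditional atoms. So $U_t$ is $\mathcal F_t$-measurable, uniform and independent of $\mathcal F_{t-1}$, and the law of $(X,U)$ belongs to every $\mathcal B_\epsilon$.

Given $\mathcal F_{t-1}$, the variables $U_t$ and $W^{(n)}_t$ are monotonically coupled. Hence (3.2) gives $E|U_t-W_t^{(n)}|<\eta$ for large $n$. By (3.1) and Step 1, the law of $(X,U)$ is as close to $\lambda$ as we wish when $p$ and $\eta$ are small and $n$ is large.

*Step 3: $\mathcal A_\epsilon$ is dense.* Take $(S,Y)=(X,U)$. Now $\tilde S$ is a function of iid variables, but its law must be corrected. Let $\kappa$ be a coupling from (iii) with $\eta<\epsilon/2$, and put $e_t=E_\kappa d(X_t,X'_t)$.

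Start with $X_{\le0}$ independent of $(U,R)$, and continue $X$ independently up to the first marker $b\ge0$. At that marker and at every later marker $b$, do the following, using fresh randomness and with $\kappa$ shifted to start at $b$.

1. Draw a past $X^b_{\le b}$ from the law of $X_{\le b}$, independently of everything else so far.
2. For $t>b$, draw $X^b_t$ from $S^b$ along $\kappa$.
3. For $t>b$, up to and including the next marker, draw $X_t$ from $X^b$ along $\kappa$.

Conditionally on the markers, Lemma 3.1 applies to both drawings, since $X^b_{\le b}$ is independent of $S^b_{\le b}$ and of $X_{\le b}$. Thus $X_t$ has conditional law $k_X(\cdot\mid X_{<t})$ given everything before time $t$. The process $X$ therefore has the correct law, and it forms an adapted coupling with the iid sequence $(U_t,R_t)$. By the triangle inequality,

$$\limsup_{t\to\infty}E\,d(X_t,\tilde S_t)\le2\sum_{l\ge1}p(1-p)^{l-1}e_l<2\eta$$

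when $p$ is small. Average the first $n$ shifts of this coupling and take a weak limit point. We obtain a stationary adapted coupling of $X$ with $(U,R)$ under which

$$E\,d\big(X_0,\Psi(U_{\le0},R_{\le0})\big)<2\eta .$$

Finally, choose an integer $k>1/\eta$ and a measure-preserving isomorphism $[0,1]^2\to[0,1]$ that maps each strip $[i/k,(i+1)/k)\times[0,1]$ onto $[i/k,(i+1)/k)$. Let $U^*_t$ be the image of $(U_t,R_t)$. Then $|U_t^*-U_t|<\eta$, and the law of $(X,U^*)$ belongs to $\mathcal A_\epsilon$. It is as close to $\lambda$ as we wish when $\eta$ and $p$ are small. □

### 3.2. ARMA processes

For $n\ge0$, define

$$\iota_n=I(X_0;X_{<-n}\mid X_{-n},\dots,X_{-1}).$$

The next proof uses stepwise maximal coupling, a standard device for chains with infinite memory.

**Proposition 3.2.** *Let $X$ be a real stationary process such that $X_0$ has a density and two independent copies of $X$ are jointly ergodic. If $\sum_{n\ge0}\sqrt{\iota_n}<\infty$, then $X$ has generating innovations.*

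*Proof.* Since $\iota_0<\infty$, the predictive distributions have densities. It remains to check (iii).

For a past $\mathbf x$, let $k_t^{\mathbf x}$ be the density of $X_t$ given $X_{\le0}=\mathbf x$ and $X_1,\dots,X_{t-1}$. Let $k_t^*$ be its density given $X_1,\dots,X_{t-1}$ alone. Put

$$K_n^{\mathbf x}=\prod_{t=1}^nk_t^{\mathbf x},\qquad r_n(\mathbf x)=\sum_{t>n}\int K_{t-1}^{\mathbf x}\,\|k_t^{\mathbf x}-k_t^*\|_1\,dx_1\cdots dx_{t-1}.$$

Pinsker's inequality gives $E\,r_n(X_{\le0})\le\sum_{l\ge n}\sqrt{2\iota_l}\to0$.

Starting from pasts $\mathbf x$ and $\mathbf x'$, couple the two predictive distributions maximally at every step. The first disagreement occurs at time $t$ with probability at most

$$\frac12\int\min(K^{\mathbf x}_{t-1},K^{\mathbf x'}_{t-1})\,\|k_t^{\mathbf x}-k_t^{\mathbf x'}\|_1\,dx_1\cdots dx_{t-1}.$$

For $t\le n$ this is at most $\frac12(\|K_t^{\mathbf x}-K_t^{\mathbf x'}\|_1+\|K_{t-1}^{\mathbf x}-K_{t-1}^{\mathbf x'}\|_1)\le\|K_n^{\mathbf x}-K_n^{\mathbf x'}\|_1$. For $t>n$, compare both densities with $k_t^*$. The probability of ever disagreeing is thus at most

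$$n\|K_n^{\mathbf x}-K_n^{\mathbf x'}\|_1+r_n(\mathbf x)+r_n(\mathbf x'). \tag{3.3}$$

Given $\eta>0$, choose $n$ with $P(r_n<\eta)>0$. Since $L^1(\mathbb R^n)$ is separable, there is a set $\Gamma$ of pasts, of positive probability, such that (3.3) is at most $3\eta$ on $\Gamma\times\Gamma$.

Run two independent copies until the first time $t\ge0$ at which both pasts lie in $\Gamma$. This time is finite by joint ergodicity. Couple maximally from then on. The resulting coupling is adapted, and $\limsup_tP(X_t\ne X_t')\le3\eta$. □

**Lemma 3.3.** *Under (2.1) and (2.5), if $h(Z_0)>-\infty$, then*

$$\iota_n\le\delta(r^n)+Cr^{2n}\,EZ_0^2,$$

*where $r\in(0,1)$ and $C$ depend only on $\phi$ and $\theta$.*

*Proof.* By (2.5), the process is causal and invertible in reversed time. So there are $c\ne0$, an integer $k$ and $r\in(0,1)$ such that

$$X_0=cZ_k+\sum_{i\ge1}c_iX_i,\qquad |c_i|\le Cr^{2i},$$

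with $Z_k$ independent of $X_{>0}$. In particular all block entropies are finite. By stationarity,

$$h_n:=h(X_0\mid X_{-n},\dots,X_{-1})=h(X_0\mid X_1,\dots,X_n).$$

Put $Y_n=c^{-1}\sum_{i>n}c_iX_i$. The second expression for $h_n$ gives

$$h(Z_k)\le h_n-\log|c|\le h(Z_k+Y_n).$$

Since $\iota_n=\lim_{l\to\infty}(h_n-h_l)$, for every $\varepsilon>0$ we have

$$\iota_n\le h(Z_k+\varepsilon N+Y_n)-h(Z_k)=\delta(\varepsilon)+I(Y_n;Z_k+\varepsilon N+Y_n)\le\delta(\varepsilon)+\frac{EY_n^2}{2\varepsilon^2}.$$

Now use $EY_n^2\le Cr^{4n}EZ_0^2$ and take $\varepsilon=r^n$. □

**Lemma 3.4.** *Suppose that $f\le C_0$ and $EZ_0^2\le C_0$. If $0<\varepsilon\le1$ and $E\,H(\varepsilon N)^2\le\eta\le1/2$, then $\delta(\varepsilon)\le C\eta\log(1/\eta)$, where $C$ depends only on $C_0$.*

*Proof.* Let $g(x)=(1-\eta)f(x)+\eta/\{\pi(1+x^2)\}$ and $f_y=f(\cdot-y)$. Then

$$\delta(\varepsilon)=I(N;Z_0+\varepsilon N)\le E\,D(f_{\varepsilon N}\|g).$$

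The elementary inequality $u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2$ gives

$$D(f_y\|g)\le C\int\left(\sqrt{f_y}-\sqrt g\right)^2\left\{1+\log^+(f_y/g)\right\}dx .$$

We have $\int(\sqrt{f_y}-\sqrt g)^2\le2H(y)^2+4\eta$ and $f_y/g\le C(1+x^2)/\eta$. On $|x|\le1/\eta$, the logarithm is at most $C\log(1/\eta)$. Where the logarithm is positive, $(\sqrt{f_y}-\sqrt g)^2\le f_y$. Its contribution from $|x|>1/\eta$ is therefore at most $C\eta^2\log(1/\eta)\int x^2f_y\,dx\le C\eta(1+y^2)$. Averaging over $y=\varepsilon N$ finishes the proof. □

*Proof of Theorem 2.1.* Assume (2.5). Since $\delta$ is nondecreasing, (2.2) and Lemma 3.3 give $\sum\sqrt{\iota_n}<\infty$. Two independent copies of $X$ are a stationary function of an iid sequence, so they are jointly ergodic. Proposition 3.2 applies.

If $f$ is bounded, then $h(Z_0)$ is finite. Under (2.3), splitting at $|N|=\varepsilon^{-1/2}$ gives $E\,H(\varepsilon N)^2=O(L^{-2}(\log L)^{-4})$, where $L=L(\varepsilon)$. By Lemma 3.4, $\sqrt{\delta(\varepsilon)}=O(L^{-1}(\log L)^{-3/2})$, and (2.2) follows. A density of bounded variation is bounded and satisfies $H(y)^2\le\|f(\cdot+y)-f\|_1=O(|y|)$. □

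## 4. Moving averages without generating innovations

We now prove Theorem 2.2. By the reduction (2.5), we may assume that $X_t=\theta(B)Z_t$, where $\theta$ has degree $q\ge1$ and all its zeros lie in the open unit disc. Let $\rho\in(0,1)$ be their largest modulus.

The idea is as follows. After $j$ further observations, a noise variable is known to an accuracy of about $\rho^j$. We give the density a faint random pattern at that scale. If two copies of the process have noise variables that differ by more than $\rho^j$, then about $j$ steps later they meet different parts of the pattern. This forces a new discrepancy, which acts in the same way at a coarser scale. Independence in the remote past is thereby carried to the present.

Throughout this section, constants $c,C>0$ depend only on $\theta$ and $f_0$, and vectors carry the maximum norm.

Put $\mathbf Z_t=(Z_t,\dots,Z_{t-q+1})^\top$. Solving the model backward gives $\mathbf Z_{t-1}=A\mathbf Z_t+\mathbf bX_t$, where $\mathbf b$ is a fixed vector and $A$ is a companion matrix whose eigenvalues are the zeros of $\theta$. Hence $\mathbf Z_t$ is a linear function of $X_{>t}$, and

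$$\mathbf Z_s-A^{u-s}\mathbf Z_u\ \text{ is a linear function of }X_{s+1},\dots,X_u\qquad(s\le u). \tag{4.1}$$

Let $v_l^\top$ be the first row of $A^l$. The rows of $A^l$ are $v_l^\top,\dots,v_{l+q-1}^\top$, and $v_{l+i}^\top=v_l^\top A^i$. Both $A^i$ and $(I-A^i)^{-1}$ are bounded over $i\ge1$. It follows that

$$c\rho^l\le|v_l|\le C\|A^l\|\le C(1+l)^q\rho^l,\qquad |v_l-v_k|\ge c(|v_l|+|v_k|)\quad(k\ne l). \tag{4.2}$$

### 4.1. The noise density

Let $j$ range over the powers of two that are at least $j_0$, and put

$$\alpha_j=\frac{(\log j)^5}{j}.$$

Choose $j_0\ge2$ so large that $\sum_j\alpha_j\le\eta$. The intervals $[i\rho^j,(i+1)\rho^j)$, $i\in\mathbb Z$, are the *cells of level $j$*.

On $[0,1]$, let $\psi_j(x)$ be $j\sin(4\pi|x-\frac12|)$ truncated to $[-1,1]$. This function vanishes at the endpoints, is symmetric about $\frac12$ and has integral zero. It has modulus one outside a set of measure at most $1/j$.

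Attach independent fair signs $\xi_{j,i}$ to all the cells. For $x$ in cell $i$ of level $j$, set

$$w_j(x)=\xi_{j,i}\,\psi_j(\rho^{-j}x-i),$$

and let $\underline f_j(x)$ be the infimum of $f_0$ on that cell. Define

$$f=f_0+\sum_j\alpha_j\,\underline f_j\,w_j. \tag{4.3}$$

For every choice of signs, $f$ is a density with mean zero, $|f-f_0|\le\eta f_0$, and $f-f_0$ is continuous. The Lipschitz constant of $w_j$ and the total variation of $\underline f_jw_j$ are at most $Cj\rho^{-j}$.

To bound $H$, write $\nabla g=g(\cdot+y)-g$ and $F=f_0+f_0(\cdot+y)$. Then $H(y)\le\sqrt2\,\|\nabla f/\sqrt F\|_2$. Also $\|\nabla g/\sqrt F\|_2^2\le\|\nabla g\|_1$ whenever $|g|\le f_0$. Thus, for small $y$,

$$H(y)\le C|y|^{1/2}+C\sum_j\alpha_j\min(1,j\rho^{-j}|y|)^{1/2}\le C\,\frac{(\log L)^5}{L}, \tag{4.4}$$

as one sees by splitting the sum at $\rho^j=|y|^{1/2}$. This is (2.4). Lemmas 3.3 and 3.4 now give

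$$\iota_n\le C(1+n)^{-4/3}, \tag{4.5}$$

uniformly in the signs.

### 4.2. The conditional law of the noise

As in the likelihood calculation of [3], we augment the data by $q$ noise values and compute the others by backward recursion. For $y\in\mathbb R^q$, let

$$z_l(y)=Z_{-l}+v_l^\top(y-\mathbf Z_0).$$

For $0\le l<n+q$, this affine function is determined by $X_{-n+1},\dots,X_0$. The conditional density of $\mathbf Z_0$ given these observations is

$$\pi_n(y)\propto\prod_{l=0}^{n+q-1}f(z_l(y)).$$

We use the same symbol for the corresponding measure. Let $\pi_\infty$ be the conditional law of $\mathbf Z_0$ given $\mathcal F_0$.

**Lemma 4.1.** *For every choice of signs and all $n,K\ge1$,*

$$E\|\pi_\infty-\pi_n\|_1\le Cn^{-1/6},\qquad P\big(\pi_n(\mathbf Z_0)>K\big)\le CK^{-1/(q+1)}.$$

*Proof.* Since $\mathbf Z_0$ is a function of $X_{>0}$, the chain rule gives

$$I(\mathbf Z_0;X_{\le-n}\mid X_{-n+1},\dots,X_0)\le\sum_{l\ge n}\iota_l .$$

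The first bound follows from (4.5) and Pinsker's inequality.

For the second, write $1/\pi_n(\mathbf Z_0)=\int\prod_l\Lambda_l(x)\,dx$, where

$$\Lambda_l(x)=f(Z_{-l}+v_l^\top x)/f(Z_{-l}).$$

For fixed $x$ these factors are independent. The event $\Lambda_l<1/6$ requires $f_0(Z_{-l}+v_l^\top x)<f_0(Z_{-l})/2$. By bounded variation, it has probability at most $C|v_l^\top x|$. Moreover,

$$u^{-1}1_{\{u\ge1/6\}}\le1-2(\sqrt u-1)+11(\sqrt u-1)^2 ,$$

so $E[\Lambda_l^{-1};\Lambda_l\ge1/6]\le1+12H(v_l^\top x)^2$. By (4.2) and (4.4), $\sum_lH(v_l^\top x)^2\le C$ for $|x|\le1$. Markov's inequality therefore yields

$$P\left(\prod_l\Lambda_l(x)<1/M\right)\le C/M\qquad\text{for }x\in[0,1/M]^q,\ M\ge1 .$$

Outside an event of probability $2C/M$, the product is thus at least $1/M$ on half of this cube. In that case $\pi_n(\mathbf Z_0)\le2M^{q+1}$. □

For a level $j$, put $m=\lceil(\log j)^2\rceil$. Call a quantity *negligible* if it is $O(j^{-k})$ for every $k$. Any fixed positive power of $\rho^m$ is negligible. Define

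$$T_l(\Delta)=\int w_j(z_l(y)+\Delta)\,\pi_\infty(dy)=E[w_j(Z_{-l}+\Delta)\mid\mathcal F_0].$$

Let $\Omega_j\in\mathcal F_0$ be the event that, for each $l$ with $j-m\le l<j-m+q$,

$$T_l(0)\ge\frac{\alpha_j}{7}\qquad\text{and}\qquad\sup_{\rho^j\le|\Delta|\le j}|T_l(\Delta)|\le\frac{\alpha_j}{100}. \tag{4.6}$$

On this event the conditional law detects the pattern $w_j$, but none of the listed translates of it.

**Lemma 4.2.** *For almost every choice of signs, $\sum_jP(\Omega_j^c)<\infty$.*

*Proof.* In this proof, probabilities refer to the joint law of the signs and the noise. Since $j$ runs over powers of two, it suffices to show that $P(\Omega_j^c)\le C/j$ for large $j$. Fix one of the $q$ values of $l$, call it $l_*$, and write $z_*=z_{l_*}$ and $v_*=v_{l_*}$.

*Step 1: preliminary bounds.* Take $n=j^{12}$ and $K=\rho^{-m/8}$. Let

$$\mathcal N_j=\{x:|w_j(x)|\ne1\ \text{ or }\ \underline f_j(x)<f_0(x)/2\}.$$

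Since $\int(f_0-\underline f_j)\le C\rho^j$, we have $P(Z_0\in\mathcal N_j)\le C/j$. By Lemma 4.1 and Markov's inequality, the following hold outside an event of probability $C/j$:

$$\|\pi_\infty-\pi_n\|_1\le\frac1j,\quad\pi_n(|y|>j)\le\frac1j,\quad\pi_n\{y:\pi_n(y)>K\}\le\frac1{j^2},\quad\pi_n(z_*\in\mathcal N_j)\le\frac12 . \tag{4.7}$$

By the Lipschitz bound on $w_j$, we may, at the cost of an error $C/j$, restrict $\Delta$ to zero and a grid of mesh $\rho^j/j^2$ in $\{\rho^j\le|\Delta|\le j\}$. Fix such a $\Delta$.

*Step 2: separating the signs.* Cover $[-j,j]^q$ by the cubes $J$ of a grid with side $\rho^{m/2}$. Let $\mathcal C_J$ be the set of cells of level $j$ that meet $z_*(J)+\Delta$. Call $J$ *bad* if, for some $l<n+q$, a cell of $\mathcal C_J$ contains $Z_{-l}$, or meets $z_l(J)$ with $l\ne l_*$. Otherwise call it *good*. This classification depends only on $\Delta$ and $Z_0,\dots,Z_{-n-q+1}$.

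By (4.2), $\rho^j\le C|v_*|\rho^m$. Hence throughout a bad cube we have, for the relevant $l$, either

$$|z_*(y)+\Delta-Z_{-l}|\le C|v_*|\rho^{m/2}\qquad\text{or}\qquad|z_*(y)+\Delta-z_l(y)|\le C(|v_*|+|v_l|)\rho^{m/2}.$$

By (4.2) again, each inequality confines $y$ to a slab of width $C\rho^{m/2}$. The bad cubes therefore have total volume at most $Cnj^{q-1}\rho^{m/2}$. This is negligible even after multiplication by $K$. On (4.7), their total $\pi_n$-mass is at most $2/j^2$.

*Step 3: cancellation on good cubes.* Let $J$ be good. Condition on $Z_0,\dots,Z_{-n-q+1}$ and on all signs, at every level, other than those of $\mathcal C_J$. The likelihood $\prod_lf(Z_{-l})$ does not involve the signs of $\mathcal C_J$, so these are still independent and fair. On $J$, the function

$$g(y)=\prod_{l<n+q,\ l\ne l_*}f(z_l(y))$$

does not involve them either.

Put $f^\dagger=f$ if $\Delta\ne0$, and $f^\dagger=f-\alpha_j\underline f_jw_j$ if $\Delta=0$. For $i\in\mathcal C_J$, let $J_i$ be the set of $y\in J$ for which $z_*(y)+\Delta$ lies in cell $i$. Then

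$$M_J:=\int_Jw_j(z_*+\Delta)\,f^\dagger(z_*)\,g\,dy=\sum_{i\in\mathcal C_J}\xi_{j,i}\,\gamma_i,\qquad|\gamma_i|\le\frac32b_i,\qquad b_i:=\int_{J_i}f_0(z_*)\,g\,dy .$$

The numbers $b_i$ are fixed by the conditioning. If $\Delta\ge\rho^j$, the coefficient $\gamma_i$ depends only on the remaining signs strictly to the left of cell $i$. If $\Delta\le-\rho^j$, it depends only on those strictly to the right. If $\Delta=0$, it depends on none of them. In each case $M_J$ is a sum of martingale differences in a suitable order. The Azuma–Hoeffding inequality gives

$$|M_J|\le j\left(\sum_ib_i^2\right)^{1/2} \tag{4.8}$$

except with conditional probability at most $2e^{-2j^2/9}$. There are at most $e^{Cj}$ pairs $(\Delta,J)$. So (4.8) holds for all our $\Delta$ and all good $J$, outside an event of negligible probability.

Let $\mathcal Z=\int f(z_*)g\,dy$ be the normalizing constant of $\pi_n$. Then $b_i\le2\mathcal Z\pi_n(J_i)$. Each $J_i$ lies in a slab of width $C\rho^m$, so ${\rm vol}(J_i)\le C\rho^{m/2}{\rm vol}(J)$. Splitting $\pi_n$ according to whether its density exceeds $K$, we obtain on (4.7)

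$$\sum_J\left(\sum_i\pi_n(J_i)^2\right)^{1/2}\le\frac1{j^2}+CK\rho^{m/4}\sum_J{\rm vol}(J)\le\frac2{j^2}.$$

Thus $\sum_{J\text{ good}}|M_J|/\mathcal Z\le4/j$.

*Step 4: conclusion.* Since $f^\dagger\le3f$, the bad cubes and the region $|y|>j$ contribute at most $C/j$ more. For $\rho^j\le|\Delta|\le j$, we conclude that $|T_{l_*}(\Delta)|\le C/j$. For $\Delta=0$, we get

$$T_{l_*}(0)\ge\alpha_j\int\frac{\underline f_jw_j^2}{f}(z_*)\,d\pi_n-\frac Cj\ge\frac{\alpha_j}6-\frac Cj ,$$

because the integrand is at least $1/3$ off $\mathcal N_j$. Since $1/j=o(\alpha_j)$, this proves (4.6) for large $j$. □

From now on, fix signs for which the numbers $\beta_j=P(\Omega_j^c)$ are summable.

### 4.3. Persistence of discrepancies

Let $(X,X')$ be any adapted coupling of two copies of the process, with common filtration $\{\mathcal G_t\}$. Each copy determines its noise. Put

$$\mathbf D_t=\mathbf Z_t-\mathbf Z_t',\qquad p_j=\sup_{s\le-j}P(|\mathbf D_s|\le2\rho^j).$$

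The plan of passing a discrepancy down a hierarchy of time scales comes from the constructions of non-standard filtrations in [7] and [8].

**Lemma 4.3.** *For all sufficiently large levels $j$, uniformly over adapted couplings,*

$$p_{j/2}\le p_j+2\beta_j+C(\log j)^{-2}.$$

*Proof.* Fix $r\le-j/2$ and let $E=\{|\mathbf D_r|\le2\rho^{j/2}\}$. Put $\nu=\lfloor j/(12m)\rfloor$, $\tau=\rho^{j+m}$ and $u_i=r+3mi$. For $0\le i<\nu$, define

$$s_i=u_i-j+m,\qquad \mathbf W_i=A^{r-s_i}\mathbf D_r,\qquad\boldsymbol\Delta_i=\mathbf D_{s_i}-\mathbf W_i .$$

We have $3j/4-m\le r-s_i\le j$, so $s_i\le-j$. By (4.1), $\boldsymbol\Delta_i$ is $\mathcal G_r$-measurable. By (4.2),

$$|\mathbf W_i|\le Cj^q\rho^{5j/4-m}\le\tau/4\qquad\text{on }E. \tag{4.9}$$

The vector $\mathbf W_i$ is almost known at time $u_{i+1}=s_i+j+2m$. Indeed, by (4.1),

$$\hat{\mathbf W}_i=\mathbf W_i-A^{j+2m}\mathbf D_{u_{i+1}}$$

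is $\mathcal G_{u_{i+1}}$-measurable. The event $O_i=\{|\mathbf W_i-\hat{\mathbf W}_i|>\tau/4\}$ has probability at most $Cj^q\rho^m$, which is negligible. With $E_i=\{|\hat{\mathbf W}_i|\le\tau/2\}\in\mathcal G_{u_{i+1}}$, we have

$$E\subset E_i\cup O_i,\qquad E_i\subset\{|\mathbf W_i|\le\tau\}\cup O_i. \tag{4.10}$$

Let $S_i\in\mathcal G_{u_i}$ be the event on which all of the following hold:

- the event $\Omega_j$, shifted to time $u_i$, occurs for both copies;
- $\rho^j\le|\boldsymbol\Delta_i|\le j$;
- $P(O_i\mid\mathcal G_{u_i})\le\alpha_j/40$.

On $S_i$, let $\Delta$ be the first coordinate of $\boldsymbol\Delta_i$ of largest modulus, and let $s\in\{s_i-q+1,\dots,s_i\}$ be the corresponding time. Both are $\mathcal G_{u_i}$-measurable, and $j-m\le u_i-s<j-m+q$. By immersion, the conditional law of either copy given $\mathcal G_{u_i}$ is its conditional law given its own past. So (4.6) yields

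$$E[w_j(Z_s)-w_j(Z'_s+\Delta)\mid\mathcal G_{u_i}]\ge\alpha_j/8 .$$

On the other hand, $|Z_s-Z_s'-\Delta|\le|\mathbf W_i|$, and hence

$$|w_j(Z_s)-w_j(Z_s'+\Delta)|\le Cj\rho^m+2\cdot1_{\{|\mathbf W_i|>\tau\}} .$$

It follows that $P(|\mathbf W_i|>\tau\mid\mathcal G_{u_i})\ge\alpha_j/20$ on $S_i$. By (4.10),

$$P(E_i\mid\mathcal G_{u_i})\le1-\alpha_j/40\qquad\text{on }S_i.$$

Therefore $\prod_{i<k}1_{E_i}(1-\alpha_j/40)^{-1_{S_i}}$ is a supermartingale with respect to $\mathcal G_{u_k}$. Let $\Sigma=\sum_{i<\nu}1_{S_i}$ and $\zeta=(\log j)^{-2}$. Since $\alpha_j\zeta\nu\ge c\log j$,

$$P\left(\bigcap_{i<\nu}E_i\cap\{\Sigma\ge\zeta\nu\}\right)\le e^{-\alpha_j\zeta\nu/40}\le j^{-c}. \tag{4.11}$$

It remains to treat small values of $\Sigma$. By (4.9), on $E$ the inequalities $2\rho^j<|\mathbf D_{s_i}|\le j-1$ imply $\rho^j\le|\boldsymbol\Delta_i|\le j$. Markov's inequality then gives $P(E\cap S_i^c)\le p_j+2\beta_j+C/j$. Averaging over $i$,

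$$(1-\zeta)\,P(E\cap\{\Sigma<\zeta\nu\})\le p_j+2\beta_j+C/j. \tag{4.12}$$

Combining (4.10)–(4.12), we get $P(E)\le p_j+2\beta_j+C\zeta$. Take the supremum over $r$. □

*Proof of Theorem 2.2.* The stated properties of $f$ were checked in Section 4.1. The error terms in Lemma 4.3 are summable over powers of two. So there is a level $j_1$, not depending on the coupling, such that

$$p_{j_1}\le\frac12+\liminf_{j\to\infty}p_j .$$

Suppose that $X_{\le t_0}$ and $X'_{\le t_0}$ are independent for some $t_0$. By (4.1), as $s\to-\infty$ the variables $Z_s$ and $Z_s'$ are within $o(1)$ in $L^2$ of functions of these independent pasts. Since $f$ is bounded, $\limsup_{s\to-\infty}P(|Z_s-Z_s'|\le\varepsilon)\le C\varepsilon$ for every $\varepsilon>0$. Hence $p_j\to0$, and

$$P(|\mathbf D_{-j_1}|\le2\rho^{j_1})\le\frac12 . \tag{4.13}$$

Now suppose that $X$ is immersed in the filtration of an independent sequence $U$, so that $X_t=G_t(U_{\le t})$. Form $U'$ by replacing $U_{\le t_0}$ with an independent copy, and put $X'_t=G_t(U'_{\le t})$. Then $(X,X')$ is an adapted coupling in the filtration of $(U,U')$, and the two pasts up to $t_0$ are independent. Thus (4.13) holds for every $t_0$.

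However, $\mathbf Z_{-j_1}$ is a fixed measurable function of $U$, and can be approximated in probability by functions of finitely many $U_t$. So $\mathbf D_{-j_1}\to0$ in probability as $t_0\to-\infty$. This contradicts (4.13). □

### 4.4. Remarks

**Remark 1.** Consider a causal model (2.1). If $\theta$ has no zero in the open unit disc, then the noise itself generates $\{\mathcal F_t\}$. With Theorem 2.2, this shows that the model has generating innovations for every continuous noise density with mean zero and finite variance if and only if $\theta$ has no such zero. The unit root case of [3] lies on the good side of this boundary.

**Remark 2.** For (1.1) with Laplace noise, generating innovations exist for every real $\theta_0$. For each $|\theta_0|>1$, they can be destroyed by multiplying the Laplace density by a continuous function uniformly close to 1. The same is true of the normal density. The resulting process is one-dependent, and by (4.5) the mutual information between its entire past and its entire future is finite. So these two forms of weak dependence do not suffice for (1.2), even together with smooth noise in the sense of (2.4).

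**Remark 3.** Conditions (2.3) and (2.4) place the threshold for $H(y)$ at $1/\log(1/|y|)$, up to powers of $\log\log(1/|y|)$. We have not determined what happens inside that window.

**Remark 4.** The innovations in Theorem 2.1 are obtained by a category argument. We do not claim that Wiener's conditional distribution transform is among them.
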